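\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\HT}{\mathcal{H}_T}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Limits of spectral equivalence for Hilbert-transformed\\
space-time finite elements in state-based\\ parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In state-based optimal control of the heat equation, the Schur complement
$S_h=B_h^\top A_h^{-1}B_h$ which measures the cost of the control is replaced
by the matrix $D_h$ of the norm in $H^{1,1/2}_{0;0,}(Q)$. We study when these
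matrices are spectrally equivalent, taking as test functions the modified
Hilbert transforms of the ansatz functions. For tensor products of
quasi-uniform meshes, with continuous splines of any fixed degree in time, the
best constant in $\beta^2D_h\le S_h\le D_h$ satisfies
$\beta\simeq h_t/T+\min\{1,h_x^2/h_t\}$. As $h_t\to0$, uniform equivalence on
these meshes therefore holds if and only if $h_t\lesssim h_x^2$. It fails, at
an algebraic rate, for Lagrange elements on every shape-regular quasi-uniform
family of simplicial space-time meshes in two and three space dimensions. It
can also fail under parabolic scaling if the spatial mesh changes only once.
As part of the analysis we show that the discrete $L^2$ inf-sup constant of
the modified Hilbert transformation lies between $c\,h_{\min}/T$ and
$C\,h_{\max}/T$ for splines on arbitrary meshes, with constants depending only
on the degree. The main tools are an inertia argument and a multiplier which
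leaves spline spaces invariant.
\end{abstract}

\section{Introduction}
When the state equation of an optimal control problem defines an isomorphism,
the cost of a control is a norm of its state, and one may exchange this norm
for an equivalent one which is cheaper to evaluate, see \cite{LLSY} for a
general framework. L\"oscher, Reichelt and Steinbach \cite{LRS} apply this
idea to the heat equation in $Q=\Omega\times(0,T)$, with the state space
$H^{1,1/2}_{0;0,}(Q)$ and the norm
\[
  \|u\|_D^2=\langle\partial_tu,\HT u\rangle_Q+\|\nabla_xu\|^2_{L^2(Q)} .
\]
Here $\HT$ is the modified Hilbert transformation of Steinbach and Zank
\cite{SZ}. They obtain error estimates and a solver of almost linear
complexity on tensor product meshes, both for $h_t\simeq h_x^2$ and for
$h_t\simeq h_x$, and they point out that the formulation also applies to
unstructured meshes. In the abstract of \cite{LRS}, and again in \cite{LRS2},
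the Galerkin matrix $D_h$ of this norm is introduced as a spectrally
equivalent substitute for the Schur complement $S_h=B_h^\top A_h^{-1}B_h$ of
the discrete optimality system. The argument in \cite{LRS} concerns the
continuous operators. The statement for the matrices requires in addition a
discrete test space, which is not specified there, and a uniform discrete
inf-sup condition.

We examine how far this equivalence extends for the test space $\HT X_h$,
where $X_h$ is the ansatz space. This is the discretization of \cite{SZ}, on
which \cite{LRS} builds, and it is also used in \cite{LZ,PSZ}. It yields a
positive definite $S_h$ for every conforming $X_h$.

Computations by Zank \cite[Remark 3.4.29]{Zank} indicate that the inf-sup
condition is not uniform. The closest rigorous result we know is due to
L\"oscher, Steinbach and Zank \cite{LSZ}. By an explicit Fourier analysis they
show that the inf-sup constant of the temporal form
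$\langle u,\HT v\rangle_{L^2(0,T)}$ is proportional to the mesh size for
piecewise constants on a uniform mesh. They observe the same numerically for
degrees one and two, and note that their approach can be extended to higher
degrees. Convergence criteria for spline Galerkin methods for singular
integral operators on closed curves are classical, see \cite{Schmidt}. For
the Crank--Nicolson method in Bochner norms, stability under parabolic scaling
is analyzed in \cite{Andreev,LRS3}. Recently, L\"oscher and Reichelt
\cite{LR} obtained energy error estimates for a different test transformation,
the sum of the identity and $\HT$.

Our contribution is an analysis which needs no translation invariance of the
mesh. Let $\beta$ be the best constant in $\beta^2D_h\le S_h$. We prove the
following.
\begin{enumerate}
\item For splines of degree $p\ge0$ and any smoothness, on an arbitrary mesh
  with smallest and largest steps $h_{\min}$ and $h_t$, the $L^2$ inf-sup
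  constant of $\HT$ lies between $c_ph_{\min}/T$ and $C_ph_t/T$
  (Theorem \ref{thm:time}).
\item For tensor products of quasi-uniform meshes and fixed degrees,
  $\beta\simeq h_t/T+\min\{1,h_x^2/h_t\}$ (Corollary \ref{cor:cfl}). Of the
  two scalings in \cite{LRS}, $h_t\simeq h_x^2$ gives spectral equivalence,
  whereas for $h_t\simeq h_x$ the smallest eigenvalue of $D_h^{-1}S_h$ has the
  exact order $h_x^2$.
\item For Lagrange elements of degree $p$ on any shape-regular quasi-uniform
  simplicial mesh of $Q$, with $\Omega\subset\R^n$ and $n=2,3$, we have
  $\beta\le Ch^\gamma$ with $\gamma=(n-1)/(n+1+n/p)$
  (Theorem \ref{thm:simplex}).
\item For linear elements under parabolic scaling, one uniform coarsening of
  the spatial mesh at $t=T/2$ already gives $\beta\le C/|\log h|$
  (Theorem \ref{thm:change}).
\end{enumerate}
We do not claim that the rates in the last two results are sharp. The error
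estimates and the solver of \cite{LRS} involve only $D_h$ and are not
affected. Our results rather show that $D_h$ controls costs which $S_h$ can
miss, see Corollary \ref{cor:cost}.

Section \ref{sec:problem} fixes the setting. Section \ref{sec:inertia}
contains the inertia argument which produces small singular values. In
Section \ref{sec:time} we apply it to splines in time and prove the matching
lower bound. Tensor product meshes are treated in Section \ref{sec:tensor},
and meshes without this structure in Section \ref{sec:general}.

\section{The optimal control problem and its Schur complement}
\label{sec:problem}
Let $\Omega\subset\R^n$, $n=2,3$, be a bounded Lipschitz polytope,
$\Sigma=\partial\Omega\times(0,T)$ and $\Sigma_0=\Omega\times\{0\}$. Given
$\overline u\in L^2(Q)$ and $\varrho>0$, the model problem of \cite{LRS} is to
minimize
\[
  \frac12\,\|u-\overline u\|^2_{L^2(Q)}+\frac\varrho2\,\|z\|_Z^2
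  \quad\text{subject to}\quad
  Bu:=\partial_tu-\Delta_xu=z\ \text{in }Q,\quad
  u=0\ \text{on }\Sigma\cup\Sigma_0 .
\]
To define the spaces, let $\omega_k=(\frac\pi2+k\pi)/T$. The functions
\[
  s_k(t)=\sqrt{2/T}\,\sin\omega_kt,\qquad
  c_k(t)=\sqrt{2/T}\,\cos\omega_kt,\qquad k\ge0,
\]
form two orthonormal bases of $L^2(0,T)$, and $\HT$ is the unitary map with
$\HT s_k=c_k$. It maps $H^1_{0,}(0,T)=\{v\in H^1:v(0)=0\}$ onto
$\{v\in H^1:v(T)=0\}$ and preserves the $L^2$ norm of the derivative. For
functions of $t$ we write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the
$L^2$ norm and inner product, and
\[
  b(u,v)=\langle u,\HT v\rangle,\qquad
  (u,v)_{1/2}=\langle\partial_tu,\HT v\rangle
  =\sum_{k\ge0}\omega_k\langle u,s_k\rangle\langle v,s_k\rangle .
\]
The second form is the inner product of $H^{1/2}_{0,}(0,T)$. Its norm
satisfies
\begin{equation}\label{interp}
  |u|_{1/2}^2\le\|u\|\,\|\partial_tu\|\quad\text{for }u\in H^1_{0,}(0,T).
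\end{equation}
We use the same notation $(\cdot,\cdot)_{1/2}$ and $|\cdot|_{1/2}$ after
integration over $\Omega$. Two known facts are needed. For $u\in L^2(0,T)$,
\begin{equation}\label{nonneg}
  b(u,u)\ge0,
\end{equation}
see \cite[Lemma 2.6]{SZ}, and by \cite[Lemma 2.1]{SZ2},
\begin{equation}\label{kernel}
  (\HT u)(t)=\frac1{2T}\,\mathrm{p.v.}\!\int_0^T\left[
  \frac1{\sin\frac{\pi(s-t)}{2T}}+\frac1{\sin\frac{\pi(s+t)}{2T}}
  \right]u(s)\,ds .
\end{equation}

The state space
$X=H^{1,1/2}_{0;0,}(Q)=L^2(0,T;H^1_0(\Omega))\cap
H^{1/2}_{0,}(0,T;L^2(\Omega))$ carries the norm $\|\cdot\|_D$. The test space
$H^{1,1/2}_{0;,0}(Q)=\HT X$ carries the norm for which $\HT$ is an isometry,
and $Z$ is its dual. Then $B:X\to Z$ is an isomorphism \cite{SZ}. The form
\[
  a(u,v):=\langle Bu,\HT v\rangle_Q
  =(u,v)_{1/2}+\langle\nabla_xu,\nabla_x\HT v\rangle_{L^2(Q)}
\]
satisfies $|a(u,v)|\le\|u\|_D\|v\|_D$ and, by \eqref{nonneg},
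$a(u,u)\ge|u|_{1/2}^2$.

Let $X_h\subset X$ be finite-dimensional, with mass matrix $M_h$ and with the
Gram matrix $D_h$ of $\|\cdot\|_D$. For the test space $\HT X_h$, the matrix
$B_h$ of the heat operator is the matrix of $a$ on $X_h\times X_h$, and the
Gram matrix of the test space is $A_h=D_h$. With $S_h=B_h^\top A_h^{-1}B_h$
and the load vector $\underline f$ of $\overline u$, the discrete optimality
system and its state-based substitute read
\begin{equation}\label{systems}
  (M_h+\varrho S_h)\,\underline u^S=\underline f,\qquad
  (M_h+\varrho D_h)\,\underline u^D=\underline f .
\end{equation}
Since $(S_h\underline u,\underline u)^{1/2}$ is the norm of the functional
$a(u_h,\cdot)$ on $X_h$, we have
\begin{equation}\label{beta}
  \beta(X_h)^2D_h\le S_h\le D_h,\qquad
  \beta(X_h):=\inf_{0\ne u\in X_h}\ \sup_{0\ne v\in X_h}
  \frac{a(u,v)}{\|u\|_D\|v\|_D}\in(0,1],
\end{equation}
and $\beta(X_h)^2$ is the smallest eigenvalue of $D_h^{-1}S_h$. Uniform
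spectral equivalence means that $\beta(X_h)$ is bounded away from zero.

\begin{remark}
The same constant governs the Galerkin method of \cite{SZ} for the heat
equation itself. Let $u_h$ attain the infimum in \eqref{beta}. Extend
$a(u_h,\cdot)$ from $X_h$ to $X$ without increasing its norm, and solve the
continuous problem with this right-hand side. The solution $u$ satisfies
$\|u\|_D\le C\beta(X_h)\|u_h\|_D$, and $u_h$ is its Galerkin approximation.
Hence the constant in Cea's lemma for $\|\cdot\|_D$ is at least
$c/\beta(X_h)-1$.
\end{remark}

\section{Small singular values of the modified Hilbert transformation}
\label{sec:inertia}
In this section $E$ is a real Hilbert space, $Y=L^2(0,T;E)$ has the norm
$\|\cdot\|$, and $b(u,v)=\langle u,\HT v\rangle_Y$. We will use $E=\R$ and
$E=H^1_0(\Omega)$. Let $V\subset Y$ have dimension $N$. The singular value
decomposition gives orthonormal bases $(u_j)$ and $(v_j)$ of $V$ with
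\[
  b(u_j,v_k)=\sigma_j\delta_{jk},\qquad0\le\sigma_1\le\dots\le\sigma_N\le1 .
\]
Thus $\sigma_1$ is the inf-sup constant of $b$ on $V$, and
\begin{equation}\label{svd}
  |b(u,v)|\le\sigma_j\|u\|\,\|v\|\quad\text{for }
  u\in\spn\{u_1,\dots,u_j\},\ v\in V .
\end{equation}

We combine an ansatz function $u$ and a test function $v$ into $f=u+iv$. The
space $Y^\C=Y+iY$ is regarded as a \emph{real} Hilbert space with
$\|f\|^2=\|u\|^2+\|v\|^2$. All subspaces and dimensions below are real, so
$V^\C=V+iV$ has dimension $2N$. For $k\in\mathbb Z$ let
$e_k(t)=T^{-1/2}e^{i\omega_kt}$. For $k\ge0$ we have $e_k=(c_k+is_k)/\sqrt2$
and $e_{-k-1}=(c_k-is_k)/\sqrt2$. If $u=\sum_{k\ge0}\hat u_kc_k$ and
$v=\sum_{k\ge0}\hat v_ks_k$, then
\[
  f=\sum_{k\in\mathbb Z}f_ke_k,\qquad
  f_k=\frac{\hat u_k+\hat v_k}{\sqrt2}\in E,\quad
  f_{-k-1}=\frac{\hat u_k-\hat v_k}{\sqrt2}\in E\quad(k\ge0).
\]
Consequently $\|f\|^2=\sum_k\|f_k\|_E^2$ and
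\[
  q(f):=2\,b(u,v)=\sum_{k\ge0}\|f_k\|_E^2-\sum_{k<0}\|f_k\|_E^2 .
\]
For $m\in\mathbb N$ let $w_m(t)=e^{im\pi t/T}$ and
$P_mf=\sum_{k=-m}^{-1}f_ke_k$. From $w_me_k=e_{k+m}$ we obtain
\begin{equation}\label{shift}
  q_m(f):=q(w_mf)=q(f)+2\,\|P_mf\|^2 .
\end{equation}
For later use, note that every $g$ in the range of $P_m$ satisfies
\begin{equation}\label{bernstein}
  \|\partial_t^jg\|\le(m\pi/T)^j\|g\|,\qquad
  \|g(t)\|_{E+iE}^2\le\frac mT\,\|g\|^2\quad\text{for }t\in[0,T].
\end{equation}

Identity \eqref{shift} describes $q_m$ in two ways. It arises from $q$ by a
change of variables, which in finite dimensions preserves the number of
negative directions. It also arises by turning negative directions into
positive ones. On a finite element space both descriptions are approximately
valid, and this forces eigenvalues near zero. The mechanism is familiar from
index obstructions for almost commuting matrices \cite{EL}, and it is akin to
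the doubling of lattice fermions \cite{NN}. We need the following quantitative
form.

\begin{lemma}\label{lem:inertia}
Let $m\in\mathbb N$ and $0<\eta<1$. Let $U\subset V^\C$ have codimension at
most $r$, and let $F$ be a $d$-dimensional subspace of the range of $P_m$.
Assume that
\begin{align}
  \dist(w_mf,V^\C)&\le\frac\eta4\,\|f\|&&\text{for all }f\in U,\label{H1}\\
  \dist(g,V^\C)^2&\le\frac\eta4\,\|g\|^2&&\text{for all }g\in F.\label{H2}
\end{align}
Then at least $(d-r)/2$ of the singular values $\sigma_j$ are at most $\eta$.
\end{lemma}

\begin{proof}
Let $\ell$ be the number of singular values not exceeding $\eta$, and let
$\Pi$ be the orthogonal projection onto $V^\C$. The spaces
$V_\pm=\spn\{u_j\pm iv_j:j>\ell\}$ have dimension $N-\ell$, and
$\pm q(f)>\eta\|f\|^2$ for $0\ne f\in V_\pm$.

We first find a subspace on which $q_m\le0$. The space
$U_-=\{f\in U:\Pi(w_mf)\in V_-\}$ has dimension at least
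$(2N-r)-(N+\ell)=N-\ell-r$. Let $f\in U_-$, $\tilde f=\Pi(w_mf)$ and
$\delta=\eta/4<1/4$. By \eqref{H1}, $\|w_mf-\tilde f\|\le\delta\|f\|$, so
$(1-\delta)\|f\|\le\|\tilde f\|\le\|f\|$. The symmetric bilinear form of $q$
has norm one. Hence
\[
  q_m(f)\le q(\tilde f)+2\delta\|f\|^2
  \le\big[2\delta-4\delta(1-\delta)^2\big]\|f\|^2\le0 .
\]

Next we find a subspace on which $q_m$ is positive definite. For $f\in V_+$
and $g\in F$ put $\rho=\Pi g-g$ and $y=f+\rho$, so that $f+\Pi g=y+g$. As
$g=P_mg$, the definition of $q$ gives
$q(y+g)=q(y)+\|P_my\|^2-\|P_my+g\|^2$. By \eqref{shift},
\[
  q_m(f+\Pi g)=q(y)+\|P_my\|^2+\|P_my+g\|^2\ge q(y)+\frac12\,\|g\|^2 .
\]
By \eqref{H2}, $\|\rho\|^2\le\frac\eta4\|g\|^2$ and
$2\|f\|\|\rho\|\le\eta\|f\|^2+\frac14\|g\|^2$. Inserting
$q(y)\ge q(f)-2\|f\|\|\rho\|-\|\rho\|^2$, we get
\[
  q_m(f+\Pi g)\ge q(f)-\eta\|f\|^2+\frac{1-\eta}4\,\|g\|^2>0
  \quad\text{unless }f=g=0 .
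\]
Thus $(f,g)\mapsto f+\Pi g$ is injective, and $q_m$ is positive definite on
its range $U_+\subset V^\C$, which has dimension $N-\ell+d$.

Since $U_+\cap U_-=\{0\}$, we conclude $(N-\ell+d)+(N-\ell-r)\le2N$, that is,
$2\ell\ge d-r$.
\end{proof}

\section{The inf-sup constant for splines in time}\label{sec:time}
Let $0=t_0<\dots<t_{N_t}=T$ be any mesh, with smallest step $h_{\min}$ and
largest step $h_t$. For $p\ge0$, let $V_{h_t}$ consist of the piecewise
polynomials of degree at most $p$ which are of class $C^{r_i}$ at the interior
nodes $t_i$. The numbers $-1\le r_i\le p-1$ are arbitrary, and $r_i=-1$ allows
a jump. If $p\ge1$ and all $r_i\ge0$, we also consider
$V_{0,h_t}=\{v\in V_{h_t}:v(0)=0\}$. In this section $V$ is either of these
spaces, $E=\R$, and all constants depend only on $p$.

We recall some standard facts, see \cite[Chapters 5 and 7]{DL}. The B-splines
$\varphi_0,\varphi_1,\dots$ form a basis of $V_{h_t}$. Omitting
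$\varphi_0=(1-t/t_1)_+^p$ gives a basis of $V_{0,h_t}$. Each B-spline is
supported on at most $p+1$ consecutive elements, at most $p+1$ of them are
nonzero on an element, and
\begin{equation}\label{spline}
  \sum_i\|\alpha_i\varphi_i\|^2\le C\,\Big\|\sum_i\alpha_i\varphi_i\Big\|^2,
  \qquad\dist(g,V_{h_t})\le Ch_t\|g'\|\quad\text{for }g\in H^1(0,T).
\end{equation}
For $v\in H^1_{0,}(0,T)$ define $\Pi_{h_t}v\in V_{0,h_t}$ by taking as its
derivative the $L^2$ projection of $v'$ onto $\partial_tV_{h_t}$. The latter
is a spline space of degree $p-1$, so \eqref{spline} and duality give
\begin{equation}\label{ritz}
  \|(\Pi_{h_t}v)'\|\le\|v'\|,\qquad\|v-\Pi_{h_t}v\|\le c_\Pi h_t\|v'\| .
\end{equation}

\begin{lemma}\label{lem:upper}
The singular values of $b$ on $V$ satisfy $\sigma_j\le C\,j\,h_t/T$ for
$1\le j\le\dim V$.
\end{lemma}

\begin{proof}
Let $m=2j$ and $\varepsilon=mh_t/T$. For $f=\sum_i\alpha_i\varphi_i\in V^\C$
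choose points $\xi_i\in\operatorname{supp}\varphi_i$. On this support,
$|w_m-w_m(\xi_i)|\le(p+1)\pi\varepsilon$. The finite overlap and
\eqref{spline} give
\[
  \Big\|w_mf-\sum_iw_m(\xi_i)\alpha_i\varphi_i\Big\|\le C\varepsilon\|f\| .
\]
Now let $g$ be in the range of $P_m$. If $V=V_{h_t}$, then
$\dist(g,V^\C)\le C\varepsilon\|g\|$ by \eqref{spline} and \eqref{bernstein}.
If $V=V_{0,h_t}$, we approximate $g$ by
$g(0)(1-\varphi_0)+\Pi_{h_t}(g-g(0))$ and obtain
\[
  \dist(g,V^\C)\le h_t^{1/2}|g(0)|+c_\Pi h_t\|g'\|
  \le C(\varepsilon^{1/2}+\varepsilon)\|g\| .
\]
Put $\eta=C_0\varepsilon$ with a sufficiently large constant $C_0\ge1$. If
$\eta\ge1$, the assertion follows from $\sigma_j\le1$. Otherwise
Lemma \ref{lem:inertia} applies with $r=0$ and $d=m$, and gives
$\sigma_j\le\eta$.
\end{proof}

For the lower bound we construct an explicit test function, in the spirit of
Rellich identities and positive commutator estimates. The first ingredient is
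a weighted version of \eqref{nonneg}.

\begin{lemma}\label{lem:weight}
For every $u\in L^\infty(0,T)$,
\[
  b\big(u,(T-t)u\big)=\frac1{2\pi}\int_\R\left(\int_0^Tu(t)\,
  \frac{\sinh(\xi(1-t/T))}{\cosh\xi}\,dt\right)^2d\xi\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
We insert \eqref{kernel} and symmetrize in $s$ and $t$, which removes the
principal value. With $x=1-s/T$, $y=1-t/T$ and $k(z)=z/\sin(\pi z/2)$, this
gives
\[
  b\big(u,(T-t)u\big)
  =\frac14\int_0^T\!\!\int_0^T\big[k(x+y)-k(x-y)\big]u(s)u(t)\,ds\,dt .
\]
The substitution $\zeta=e^{2\xi}$ and Euler's beta integral show, for $|z|<2$,
\[
  \int_\R\frac{\cosh\xi z}{\cosh^2\xi}\,d\xi
  =2\int_0^\infty\frac{\zeta^{z/2}}{(1+\zeta)^2}\,d\zeta=\pi\,k(z).
\]
Therefore
\[
  k(x+y)-k(x-y)=\frac2\pi\int_\R\frac{\sinh\xi x\,\sinh\xi y}{\cosh^2\xi}\,d\xi .
\]
The integrand is non-negative and the left-hand side is integrable over
$(0,1)^2$, so Fubini's theorem yields the assertion.
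\end{proof}

The function $(T-t)u$ has degree $p+1$ and is not an admissible test function.
Its leading term can be cancelled by an antiderivative of $u$, and this
correction contributes with a favorable sign.

\begin{lemma}\label{lem:mult}
The operator
\[
  (\mathcal Gu)(t)=(T-t)\,u(t)+(p+1)\int_0^tu(s)\,ds
\]
maps $V$ into itself. For $u\in V$ we have
\[
  b(u,\mathcal Gu)\ge c\,h_{\min}\|u\|^2,\qquad
  \|\mathcal Gu\|\le(p+2)\,T\,\|u\|,
\]
and for $u\in V_{0,h_t}$ also $|\mathcal Gu|_{1/2}\le(p+2)\,T\,|u|_{1/2}$.
\end{lemma}

\begin{proof}
If $u=\alpha t^p+\dots$ on an element, the coefficient of $t^{p+1}$ in
$\mathcal Gu$ is $-\alpha+\alpha=0$. The smoothness at the nodes is preserved,
and $(\mathcal Gu)(0)=Tu(0)$. Hence $\mathcal GV\subset V$.

The bound $\|\mathcal Gu\|\le(p+2)T\|u\|$ holds on all of $L^2(0,T)$. For
$u\in H^1_{0,}(0,T)$ we have $(\mathcal Gu)'=(T-t)u'+pu$, so
$\|(\mathcal Gu)'\|\le(p+1)T\|u'\|$. Interpolation gives the bound in
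$|\cdot|_{1/2}$.

Since $\int_0^tc_k=s_k(t)/\omega_k$, Lemma \ref{lem:weight} implies
\[
  b(u,\mathcal Gu)\ge(p+1)\,|u|_{-1/2}^2,\qquad
  |u|_{-1/2}^2:=\sum_{k\ge0}\omega_k^{-1}\langle u,c_k\rangle^2 .
\]
Let $y$ be the product of $u$ with the quadratic bubble function of height one
on each element. Then $y\in H^1_0(0,T)$, and scaling gives
$\langle u,y\rangle\ge c\|u\|^2$, $\|y\|\le\|u\|$ and
$\|y'\|\le Ch_{\min}^{-1}\|u\|$. As in \eqref{interp},
$\sum_k\omega_k\langle y,c_k\rangle^2\le\|y\|\|y'\|$. We obtain
\[
  c\,\|u\|^2\le|u|_{-1/2}\,\big(\|y\|\,\|y'\|\big)^{1/2}
  \le C\,h_{\min}^{-1/2}\,|u|_{-1/2}\,\|u\|,
\]
that is, $|u|^2_{-1/2}\ge c\,h_{\min}\|u\|^2$.
\end{proof}

Lemma \ref{lem:upper} with $j=1$ and Lemma \ref{lem:mult} give the first main
result.

\begin{theorem}\label{thm:time}
For $V=V_{h_t}$ or $V=V_{0,h_t}$ on an arbitrary mesh,
\[
  c\,\frac{h_{\min}}T\ \le\ \inf_{0\ne u\in V}\ \sup_{0\ne v\in V}
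  \frac{\langle u,\HT v\rangle_{L^2(0,T)}}{\|u\|_{L^2(0,T)}\|v\|_{L^2(0,T)}}
  \ \le\ C\,\frac{h_t}T,
\]
where $c,C>0$ depend only on $p$. On quasi-uniform meshes the inf-sup constant
therefore has the exact order $h_t/T$.
\end{theorem}

This agrees with \cite[Table 1]{LSZ}. For $T=2$ and $2048$ uniform elements,
the values of $\sigma_1/h_t$ reported there are $0.426$, $0.989$ and $0.718$
for $p=0,1,2$.

\section{Space-time tensor product meshes}\label{sec:tensor}
Let $X_h=W_{h_x}\otimes V_{0,h_t}$, where $W_{h_x}\ne\{0\}$ is any
finite-dimensional subspace of $H^1_0(\Omega)$. Choose an $L^2$ orthonormal
basis of $W_{h_x}$ consisting of Galerkin eigenfunctions of $-\Delta_x$, and
let $\mu_{\max}$ be the largest eigenvalue. In this basis all matrices in
\eqref{systems} are block diagonal. The block of the eigenvalue $\mu$
corresponds to
\[
  a_\mu(u,v)=(u,v)_{1/2}+\mu\,b(u,v),\qquad
  \|u\|_\mu^2=|u|_{1/2}^2+\mu\|u\|^2,\qquad u,v\in V_{0,h_t}.
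\]
Let $\beta_\mu\le1$ be the inf-sup constant of $a_\mu$ in this norm. Then
$\beta(X_h)$ is the minimum of $\beta_\mu$ over the eigenvalues. In the next
two lemmas the temporal mesh is arbitrary and the constants depend only on
$p$.

\begin{lemma}\label{lem:mulow}
For all $\mu>0$,
\[
  \beta_\mu\ge c\left[\frac{h_{\min}}T+\frac1{1+\mu h_t}\right].
\]
\end{lemma}

\begin{proof}
We prove the two bounds separately. For $u\in V_{0,h_t}$, the test function
$v=u+\mathcal Gu/(2(p+2)T)$ satisfies, by Lemma \ref{lem:mult} and
\eqref{nonneg},
\[
  \|v\|_\mu\le\frac32\,\|u\|_\mu,\qquad
  a_\mu(u,v)\ge\frac12\,|u|_{1/2}^2+c\,\frac{h_{\min}}T\,\mu\|u\|^2 .
\]
This proves $\beta_\mu\ge c\,h_{\min}/T$.

For the second bound let $\nu=\min\{\mu,(2c_\Pi h_t)^{-1}\}$, and let $y$
solve $y-\nu^{-1}y'=u$ with $y(T)=0$. Then
$\|u\|^2=\|y\|^2+\nu^{-2}\|y'\|^2+\nu^{-1}y(0)^2$. Hence
$w=\HT^{-1}y\in H^1_{0,}(0,T)$ satisfies $\|w\|\le\|u\|$ and
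$\|w'\|\le\nu\|u\|$. Integration by parts and \eqref{interp} give
\[
  b(u,w)=\langle u,y\rangle=\|u\|^2-\nu^{-1}(u,w)_{1/2}
  \ge\|u\|^2-\nu^{-1/2}|u|_{1/2}\|u\| .
\]
Now put $v=\Pi_{h_t}w$. By \eqref{ritz} and \eqref{interp},
\[
  \|v-w\|\le\tfrac12\|u\|,\qquad\|v\|\le\tfrac32\|u\|,\qquad
  |v|_{1/2}^2\le\tfrac32\,\nu\|u\|^2,
\]
and therefore $\|v\|_\mu\le2\|u\|_\mu$. Using $\nu\le\mu$ and Young's
inequality, we find
\[
  a_\mu(u,v)\ge\frac\mu2\,\|u\|^2-3\mu\nu^{-1/2}|u|_{1/2}\|u\|
  \ge\frac\mu4\,\|u\|^2-9\,\frac\mu\nu\,|u|_{1/2}^2 .
\]
Since $a_\mu(u,u)\ge|u|^2_{1/2}$, the function $\hat v=v+10(\mu/\nu)u$
satisfies $a_\mu(u,\hat v)\ge\frac14\|u\|_\mu^2$ and
$\|\hat v\|_\mu\le12(\mu/\nu)\|u\|_\mu$. Thus
$\beta_\mu\ge\nu/(48\mu)\ge c/(1+\mu h_t)$.
\end{proof}

\begin{lemma}\label{lem:muup}
Let $N(\delta)$ be the number of temporal elements of length less than
$\delta$. For all $\mu,\delta>0$,
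\[
  \beta_\mu\le C\left[\big(1+N(\delta)\big)\frac{h_t}T
  +\frac1{1+\mu\delta}\right].
\]
\end{lemma}

\begin{proof}
Let $r=(p+1)N(\delta)$. Since $\dim V_{0,h_t}\ge N_t\ge T/h_t$ and
$\beta_\mu\le1$, we may assume $r<\dim V_{0,h_t}$. The functions vanishing on
all elements shorter than $\delta$ form a subspace of codimension at most $r$.
On this subspace, \eqref{interp} and the inverse inequality give
$|u|_{1/2}^2\le C_1\delta^{-1}\|u\|^2$. By the min-max principle, at most $r$
eigenvalues of $(\cdot,\cdot)_{1/2}$ on $V_{0,h_t}$, relative to the $L^2$
inner product, exceed $C_1/\delta$.

Hence $\spn\{u_1,\dots,u_{r+1}\}$ contains some $u\ne0$ which is a combination
of eigenfunctions with eigenvalues at most $C_1/\delta$. By \eqref{svd}, for
all $v\in V_{0,h_t}$,
\[
  |a_\mu(u,v)|\le\Big(\frac{C_1}\delta+\mu\sigma_{r+1}\Big)\|u\|\,\|v\|
  \le\Big(\frac{C_1}{\mu\delta}+\sigma_{r+1}\Big)\|u\|_\mu\|v\|_\mu .
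\]
Lemma \ref{lem:upper} and $\beta_\mu\le1$ complete the proof.
\end{proof}

We apply the first lemma to all eigenvalues and the second to $\mu_{\max}$.

\begin{theorem}\label{thm:tensor}
For $X_h=W_{h_x}\otimes V_{0,h_t}$ with an arbitrary temporal mesh,
\[
  c\left[\frac{h_{\min}}T+\frac1{1+\mu_{\max}h_t}\right]\le\beta(X_h)
  \le C\inf_{\delta>0}\left[\big(1+N(\delta)\big)\frac{h_t}T
  +\frac1{1+\mu_{\max}\delta}\right],
\]
where $c,C>0$ depend only on $p$.
\end{theorem}

For the rest of this section, $W_{h_x}$ is a Lagrange finite element space of
fixed degree on a shape-regular quasi-uniform mesh of size $h_x$, so that
$\mu_{\max}\simeq h_x^{-2}$. Constants may now also depend on $\Omega$, $T$,
the spatial degree and the mesh regularity.

\begin{corollary}\label{cor:cfl}
If the temporal mesh is quasi-uniform, then
\[
  \lambda_{\min}(D_h^{-1}S_h)^{1/2}=\beta(X_h)\simeq
  \frac{h_t}T+\min\Big\{1,\frac{h_x^2}{h_t}\Big\}.
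\]
Along a sequence of such meshes with $h_t\to0$, the matrices $S_h$ and $D_h$
are uniformly spectrally equivalent if and only if $h_t/h_x^2$ is bounded. The
same criterion holds for the graded meshes $t_i=T(i/N_t)^\alpha$ with fixed
$\alpha\ge1$.
\end{corollary}

\begin{proof}
In the quasi-uniform case take $\delta=h_{\min}$, for which $N(\delta)=0$. For
graded meshes, sufficiency follows from the lower bound in
Theorem \ref{thm:tensor}. For necessity, note that $h_t\le\alpha T/N_t$ and
$t_i-t_{i-1}\ge(i/N_t)^{\alpha-1}T/N_t$. Given $0<\theta<1$, the choice
$\delta=\theta^{\alpha-1}T/N_t$ gives $N(\delta)\le\theta N_t$. Along a
subsequence with $h_t/h_x^2\to\infty$ we obtain
$\limsup\beta(X_h)\le C\alpha\theta$, and $\theta$ is arbitrary.
\end{proof}

For the optimal control problem, the effect depends on the size of $\varrho$.

\begin{corollary}\label{cor:cost}
Let both meshes be quasi-uniform with $h_t\simeq h_x=h$. For $0<\varrho\le1$,
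\[
  \lambda_{\min}\big((M_h+\varrho D_h)^{-1}(M_h+\varrho S_h)\big)
  \simeq\min\{1,h^2/\varrho\}.
\]
Moreover, there are $\varrho_0>0$ independent of $h$, and targets
$\overline u_h\in X_h$ with $\|\overline u_h\|_{L^2(Q)}=1$, such that for
$0<\varrho\le\varrho_0$ the solutions of \eqref{systems} satisfy
\[
  \|Bu_h^S\|_Z\ge c\,h^{-1},\qquad\|Bu_h^D\|_Z\le C\,\varrho^{-1/2}.
\]
\end{corollary}

\begin{proof}
Inverse inequalities give $D_h\le Ch^{-2}M_h$, and with it the lower
eigenvalue bound. Let $\overline u_h$ be a normalized function in the block of
$\mu_{\max}$ which attains $\beta_{\mu_{\max}}\le Ch$. Its quadratic form is
of order $h^{-2}$ for $D_h$, and at most a constant $C_2$ for $S_h$. Its
Rayleigh quotient is thus at most $(1+C_2\varrho)/(1+c\varrho h^{-2})$, which
is the upper eigenvalue bound.

The solution $u_h^S$ lies in the same block and minimizes
$\|u_h-\overline u_h\|^2_{L^2(Q)}+\varrho(S_h\underline u,\underline u)$.
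Comparison with $\overline u_h$ gives
$\|u_h^S-\overline u_h\|^2_{L^2(Q)}\le C_2\varrho\le1/4$ for
$\varrho\le\varrho_0=1/(4C_2)$. Hence $\|u_h^S\|_D^2\ge\mu_{\max}/4$. For the
second system, comparison with zero gives $\varrho\|u_h^D\|_D^2\le1$. Finally,
$\|Bu\|_Z\simeq\|u\|_D$.
\end{proof}

For the choice $\varrho=h^2$ of \cite{LRS}, the two system matrices are
therefore still equivalent, because the mass matrix dominates. For fixed
$\varrho\le\varrho_0$ on these meshes, only the state-based system keeps the
true cost bounded uniformly in $h$ and in the normalized target.

\section{Meshes without tensor product structure}\label{sec:general}
We first consider an admissible, shape-regular and globally quasi-uniform
decomposition of $Q$ into simplices of size $h$. Let $X_h$ consist of the
continuous piecewise polynomials of degree at most $p\ge1$ which vanish on
$\Sigma\cup\Sigma_0$. Constants depend only on $\Omega$, $T$, $p$ and the mesh
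regularity. We use Section \ref{sec:inertia} with $V=X_h$, $E=H^1_0(\Omega)$
and $\|u\|_Y=\|\nabla_xu\|_{L^2(Q)}$, so that $a(u,v)=(u,v)_{1/2}+b(u,v)$.

Separation of variables is no longer available, and we replace it by a
dimension count. Comparison with a cube containing $\Omega$ shows that
\begin{equation}\label{weyl}
  \#\{\text{Dirichlet eigenvalues of $-\Delta_x$ in $\Omega$ not exceeding }
  \lambda\}\le C\lambda^{n/2}.
\end{equation}

\begin{lemma}\label{lem:count}
For every $R\ge1$ there is a subspace $U_R\subset X_h$ of codimension at most
$C_3R^nh^{-1}$ on which $\|u\|_{L^2(Q)}\le R^{-1}\|u\|_Y$.
\end{lemma}

\begin{proof}
Let $P_x$ be the $L^2(\Omega)$ projection onto the Dirichlet eigenfunctions
with eigenvalues at most $4R^2$. Let $c_I$ be the constant in the inverse
inequality $\|\partial_tu\|_{L^2(Q)}\le c_Ih^{-1}\|u\|_{L^2(Q)}$ on $X_h$.
Divide $(0,T)$ into at most $C/h$ equal intervals of length at most
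$h/(2c_I)$, and let $P_t$ take the mean value on each of them. By
\eqref{weyl}, $U_R=\{u\in X_h:P_xP_tu=0\}$ has the stated codimension. For
$u\in U_R$,
\[
  \|u\|_{L^2(Q)}\le\|(I-P_x)u\|_{L^2(Q)}+\|P_x(I-P_t)u\|_{L^2(Q)}
  \le\frac1{2R}\,\|u\|_Y+\frac12\,\|u\|_{L^2(Q)} .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:simplex}
For $n=2,3$ and every simplicial mesh as above,
\[
  \beta(X_h)\le C\,h^\gamma,\qquad\gamma=\frac{n-1}{n+1+n/p}>0 .
\]
In particular, $S_h$ and $D_h$ are not uniformly spectrally equivalent on any
such family of meshes with $h\to0$.
\end{theorem}

\begin{proof}
Since $\beta(X_h)\le1$, we may assume that $h$ is small. With a constant
$\kappa\ge1$ to be fixed below, put
\[
  \theta=h^\gamma,\qquad R=(h\theta)^{-1/2},\qquad m=\lceil\theta R\rceil,
  \qquad K=\kappa\,\theta^{1/(2p)}h^{-1},\qquad r_0=C_3R^nh^{-1}.
\]
As $\gamma<1/2$, we have $\theta R\ge1$ and
\begin{equation}\label{param}
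  m\le2\theta R,\qquad\frac mK\le2h^{1/2}\le2\theta\le1,\qquad
  \frac{mK^n}{R^nh^{-1}}\ge
  \kappa^n\,\theta^{(n+1+n/p)/2}\,h^{-(n-1)/2}=\kappa^n .
\end{equation}

\emph{Step 1: condition \eqref{H1}.} Let $U=U_R+iU_R$, which has codimension
at most $2r_0$ in $X_h^\C$. For $f\in U$, the Lagrange interpolant $I_h(w_mf)$
belongs to $X_h^\C$. On a simplex $\tau$ let $\tilde w$ be $w_m$ minus its
value at one point of $\tau$. Then $|\tilde w|\le Cmh$ and
$I_h(w_mf)-w_mf=I_h(\tilde wf)-\tilde wf$ on $\tau$. Since $\tilde w$ does not
depend on $x$, scaling and inverse inequalities give
\[
  \|\nabla_xI_h(\tilde wf)\|_{L^2(\tau)}+\|\tilde w\,\nabla_xf\|_{L^2(\tau)}
  \le Cm\,\|f\|_{L^2(\tau)} .
\]
Summing over $\tau$ and using Lemma \ref{lem:count} and \eqref{param}, we get
\[
  \dist(w_mf,X_h^\C)\le CmR^{-1}\|f\|_Y\le C\theta\,\|f\|_Y .
\]

\emph{Step 2: condition \eqref{H2}.} Fix $0\ne\psi\in C_0^\infty((0,1)^n)$.
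The domain $\Omega$ contains at least $c_\Omega K^n$ disjoint cubes
$x_j+(0,1/K)^n$. Let $\Phi$ be the span of the functions $\psi(K(x-x_j))$.
Their supports are disjoint, so every $\phi\in\Phi$ satisfies
\[
  \|\nabla_x\phi\|_{L^2(\Omega)}\simeq K\|\phi\|_{L^2(\Omega)},\qquad
  \|\phi\|_{H^k(\Omega)}\le CK^k\|\phi\|_{L^2(\Omega)}\quad(k\le p+1).
\]
The space $F=\{\sum_{k=-m}^{-1}\phi_ke_k:\phi_k\in\Phi\}$ has dimension
$d\ge c_\Omega mK^n$. By \eqref{param} we can fix $\kappa$, independently of
$h$, such that $d>4r_0$.

Choose a smooth function $\chi$ with $0\le\chi\le1$, $\chi(0)=0$ and $\chi=1$
on $[1,\infty)$. For $g\in F$, the function $\tilde g=\chi(Kt)g$ vanishes on
$\Sigma\cup\Sigma_0$. We use \eqref{bernstein} both for $E=H^1_0(\Omega)$ and,
applied to the spatial derivatives of $g$, for $E=L^2(\Omega)$. Together with
$m\le K$ this gives
\[
  \|g-\tilde g\|_Y^2\le\frac m{KT}\,\|g\|_Y^2,\qquad
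  \|\tilde g\|_{H^{p+1}(Q)}\le CK^{p+1}\|g\|_{L^2(Q)}\le CK^p\|g\|_Y .
\]
The Scott--Zhang interpolant \cite{ScZ} of $\tilde g$ lies in $X_h^\C$, and
its $H^1(Q)$ error is at most $Ch^p\|\tilde g\|_{H^{p+1}(Q)}$. Hence
\[
  \dist(g,X_h^\C)^2\le C\Big[\frac mK+(hK)^{2p}\Big]\|g\|_Y^2
  \le C\theta\,\|g\|_Y^2 .
\]

\emph{Step 3: conclusion.} For small $h$, Lemma \ref{lem:inertia} applies with
$\eta=C\theta<1$ and $r=2r_0$. The number $\ell$ of singular values not
exceeding $\eta$ satisfies $\ell\ge(d-2r_0)/2>r_0$. On $U_R$, \eqref{interp}
and the inverse inequality give
\[
  |u|_{1/2}^2\le c_Ih^{-1}\|u\|^2_{L^2(Q)}\le c_I\theta\,\|u\|_Y^2 .
\]
Thus at most $r_0$ eigenvalues of $(\cdot,\cdot)_{1/2}$ on $X_h$, relative to
the inner product of $Y$, exceed $c_I\theta$. Since $\ell>r_0$, some nonzero
$u\in\spn\{u_1,\dots,u_\ell\}$ is a combination of the remaining
eigenfunctions. By \eqref{svd},
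\[
  |a(u,v)|\le(c_I\theta+\eta)\|u\|_Y\|v\|_Y\le C\theta\,\|u\|_D\|v\|_D
  \quad\text{for all }v\in X_h .\qedhere
\]
\end{proof}

Finally we show that parabolic scaling alone does not suffice. Let
$W_{2h}\subset W_h\subset H^1_0(\Omega)$ be the piecewise linear spaces on a
shape-regular quasi-uniform mesh of size $2h$ and on its uniform refinement.
Let $V_{0,h_t}$ be the piecewise linear space on a uniform mesh with
$h_t\simeq h^2$ which has $T/2$ as a node, and set
\begin{equation}\label{changing}
  X_h=\{u\in W_h\otimes V_{0,h_t}:\ u(\cdot,t)\in W_{2h}
  \text{ for }t\ge T/2\}.
\end{equation}
This space lies between $W_{2h}\otimes V_{0,h_t}$ and $W_h\otimes V_{0,h_t}$,
and both of these are uniformly stable by Corollary \ref{cor:cfl}. The next
proof quantifies the classical fact that zero belongs to the spectrum of the
finite Hilbert transform \cite{KP}.

\begin{theorem}\label{thm:change}
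For the space \eqref{changing} and sufficiently small $h$, we have
$\beta(X_h)\le C/|\log h|$.
\end{theorem}

\begin{proof}
We have $\dim W_h-\dim W_{2h}\ge ch^{-n}$. By \eqref{weyl}, for a small
constant $c'>0$ there is $\phi\in W_h$ with
$\|\nabla_x\phi\|_{L^2(\Omega)}=1$ which is orthogonal in $H^1_0(\Omega)$ to
$W_{2h}$ and to all Dirichlet eigenfunctions with eigenvalues at most
$c'h^{-2}$. In particular, $\|\phi\|_{L^2(\Omega)}\le Ch$.

Let $L=\frac14|\log h|$, and let $\psi(y)=\sqrt{2/L}\,\sin(\pi y/L)$ on
$[L,2L]$ and $\psi=0$ elsewhere. Define
\[
  w(t)=(T/2-t)^{-1/2}\psi(y)\quad\text{for }t=T/2-Te^{-y},\qquad
  w(t)=0\quad\text{for }t\ge T/2 .
\]
On the support of $w$ we have $Th^{1/2}\le T/2-t\le Th^{1/4}\le T/4$. Hence
\[
  \|w\|=1,\qquad\|w'\|\le Ch^{-1/2},\qquad\|w\|_{L^1(0,T)}\le Ch^{1/8}.
\]
For $0<s<T/2$ and $t\in\operatorname{supp}w$, the kernel in \eqref{kernel}
differs from $1/(\pi(s-t))$ by a bounded function. With $s=T/2-Te^{-\xi}$, a
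change of variables and the oddness of $\sinh$ give
\[
  \mathrm{p.v.}\!\int_0^T\frac{w(t)}{s-t}\,dt
  =(T/2-s)^{-1/2}\int_\R\frac{\psi(\xi-z)-\psi(\xi)}{2\sinh(z/2)}\,dz .
\]
Now $\|\psi(\cdot-z)-\psi\|_{L^2(\R)}\le|z|\,\|\psi'\|_{L^2(\R)}=\pi|z|/L$,
and $z/\sinh(z/2)$ is integrable. By Minkowski's inequality, the adjoint of
$\HT$ satisfies
\[
  \|\HT^*w\|_{L^2(0,T/2)}\le C\,(L^{-1}+h^{1/8})\le C/L .
\]
The nodal interpolant $w_h\in V_{0,h_t}$ vanishes for $t\ge T/2$, and
$\|w-w_h\|\le Ch^{3/2}$, $\|w_h'\|\le\|w'\|$. So the last estimate also holds
for $w_h$. The function $u=\phi\,w_h$ belongs to $X_h$, with $\|u\|_D\ge1/2$
and, by \eqref{interp}, $|u|_{1/2}\le Ch^{3/4}$.

For $v\in X_h$ put
$g(t)=\langle\nabla_x\phi,\nabla_xv(\cdot,t)\rangle_{L^2(\Omega)}$. Then
$\|g\|\le\|v\|_D$, and $g$ vanishes for $t\ge T/2$ by the choice of $\phi$. We
conclude
\[
  |a(u,v)|\le|u|_{1/2}|v|_{1/2}+|\langle\HT^*w_h,g\rangle|
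  \le\frac CL\,\|u\|_D\|v\|_D .\qedhere
\]
\end{proof}

\section{Conclusions}
For the test space $\HT X_h$, the spectral equivalence of $S_h$ and $D_h$
holds on the parabolically scaled tensor product meshes of \cite{LRS}. It does
not extend to quasi-uniform time steps with $h_t\to0$ and
$h_t/h_x^2\to\infty$, nor to shape-regular quasi-uniform simplicial space-time
meshes. Under parabolic scaling it can be lost through one change of the
spatial mesh. In these situations $S_h$ underestimates the cost of some
discrete states by an unbounded factor, while $D_h$ remains equivalent to the
exact cost on every conforming space.

On quasi-uniform tensor product meshes we have determined the exact order of
the loss. The sharp rates in Theorems \ref{thm:simplex} and \ref{thm:change}
remain open. Our results make no statement about enlarged or differently
transformed test spaces, such as those of \cite{LR}.

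\end{document}
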